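# A MESH THRESHOLD FOR MAXIMUM ENTROPY MOMENT MATCHING ON UNIFORM GRIDS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines, to within a narrow margin, how fine a uniform grid must be for the maximum entropy distribution with prescribed means and covariances to be computable on it in polynomial time. The question comes from the work of Milman, Jiang, Jelliffe and Wang [1] on drug dosage design. Their controller needs a discrete prior in place of a continuous population model. To obtain one they put $g$ points on each of $q$ parameter axes and maximize entropy on the product grid subject to moment constraints. Two difficulties remain in their treatment. It is not known beforehand whether a given grid supports the moments, and every iteration sums over all $g^q$ points.

We show that both difficulties are governed by the extreme eigenvalues of the prescribed covariance matrix $\Sigma$. Measure each parameter in units of its mesh, and suppose that the spectrum of $\Sigma$ lies in $[a,b]$, where $a\ge 1/2$. Assume that the grid extends $21\sqrt{\log\kappa}$ standard deviations to each side of the mean, where $\kappa=\max(200,b/a)$. If

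$$b\le e^{2\pi^2a}/170, \tag{1.1}$$

then in every dimension the problem is feasible and its solution has Gaussian tail bounds. A randomized algorithm samples the solution and computes its entropy, both to accuracy $\varepsilon$, in time polynomial in $q$, $g$ and $1/\varepsilon$. Suppose instead that $a$ and $b$ are fixed with

$$b\ge e^{2\pi^2a}/75. \tag{1.2}$$

On a sufficiently wide grid the problem is still feasible in every dimension. But for each sufficiently large even $g$, the solution can have heavy tails as $q$ grows, and neither computation is possible in polynomial time unless NP = RP. For a given $b$, the values of $a$ defined by equality in (1.1) and (1.2) differ by less than $0.042$. The hypotheses involve only the data, and they allow strong correlations.

Section 2 formulates the problem and derives a two-sided covariance estimate. On the infinite lattice the solution is a discrete Gaussian, whose existence was proved by Agostini and Améndola [2]. Earlier algorithms for discrete Gaussians take the quadratic form in the exponent as given. Those based on the smoothing parameter [3, 4] require, in our units, variances of order $\log q$. The closest work is that of Barvinok [5]. Using a log-concave integral, he obtained polynomial time summation and sampling on the infinite lattice when the eigenvalues of the form lie in a window of the same exponential shape as (1.1). In moment matching, however, the form is the unknown. We use the classical Hubbard–Stratonovich representation, in the manner of Bauerschmidt and Bodineau [6], to compare it with the covariance.

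In Section 3 a fixed point argument shows that under (1.1) the unknown form is within $1/(2b)$ of $\Sigma^{-1}$ in operator norm. This also proves feasibility. Section 4 turns the estimate into an algorithm. Singh and Vishnoi [7] and Straszak and Vishnoi [8] reduce entropy maximization to a counting oracle. No oracle is needed here, because the dual iteration can be confined to a convex set on which sampling is easy.

Section 5 treats the range (1.2). Deciding whether second moments of binary variables are feasible is NP-hard [9], and recovering multipliers from moments is intractable in general [10, 11]. Those results give no threshold in terms of the mesh or the spectrum of $\Sigma$. We use blocks with two phases, as Galanis, Kalavasis and Kandiros [12] did for Ising models with given interactions. The new step is to show that a small change in the prescribed moments forces the entropy maximizer to visit the second phase, rarely and in a prescribed pattern. The rarity of these visits is what brings (1.2) so close to (1.1). Section 6 gives some numerical consequences.

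**2. Moment Matching on a Uniform Grid.** Let $\Gamma=X_1\times\cdots\times X_q$, where $X_i$ consists of between 2 and $g$ consecutive points of a translate $L_i$ of $\mathbb Z$. Every uniform product grid has this form after its axes are rescaled. The problem is

$$\max_p\ H(p)=-\sum_{x\in\Gamma}p(x)\log p(x)\quad\text{subject to}\quad E_px=\mu,\quad \operatorname{Cov}_px=\Sigma. \tag{2.1}$$

When it is feasible, strict concavity gives a unique solution $p^*$. We always assume

$$aI\le\Sigma\le bI. \tag{2.2}$$

Matrix inequalities refer to the semidefinite order, $\|\cdot\|$ is the operator norm, and logarithms are natural. In the proofs of Sections 2–4 we translate the grid so that $\mu=0$.

For a symmetric matrix $A$ and a vector $\lambda$, define a distribution on $\Gamma$ and the dual function by

$$p_{A,\lambda}(x)=\frac{\exp(\lambda^Tx-\frac12x^TAx)}{Z(A,\lambda)},\qquad \Phi(A,\lambda)=\log Z(A,\lambda)+\tfrac12\operatorname{tr}A\Sigma .$$

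The function $\Phi$ is convex. Writing KL for relative entropy, we have for every feasible $p$

$$\Phi(A,\lambda)=H(p)+\mathrm{KL}(p\,\|\,p_{A,\lambda}). \tag{2.3}$$

Hence any $p_{A,\lambda}$ with the prescribed moments is $p^*$.

We first need two facts about one axis. Let $s>0$, and let $X$ be a set of consecutive points of $L=c+\mathbb Z$, possibly all of $L$. Put

$$\psi_X(t)=\log\sum_{k\in X}\exp\Big(tk-\frac{k^2}{2s}\Big).$$

Let $\nu_{X,t}$ be the distribution proportional to the summands. It has mean $\psi_X'(t)$ and variance $\psi_X''(t)$. With $\omega=e^{-2\pi^2s}$, Poisson summation gives

$$\psi_L(t)=\frac{st^2}{2}+\log\vartheta(st-c)+\text{const},\qquad \vartheta(u)=1+2\sum_{k\ge1}\omega^{k^2}\cos2\pi ku. \tag{2.4}$$

**Lemma 2.1.** If $s\ge0.49$, then $|1/\psi_L''(t)-1/s|\le80\omega$ for all $t$. If also $st\in L$, then $1/\psi_L''(t)-1/s\ge78\omega$.

*Proof.* Here $\omega<10^{-4}$, so

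$$|\vartheta-1|\le2.01\omega,\qquad|\vartheta'|\le4.01\pi\omega,\qquad|\vartheta''+8\pi^2\omega\cos2\pi u|\le40\pi^2\omega^4 .$$

It follows that $\ell=(\log\vartheta)''$ satisfies $|\ell+8\pi^2\omega\cos2\pi u|\le40\pi^2\omega^2\le0.04\omega$. Thus $|\ell|\le79\omega$ and $s|\ell|<0.003$, while $-\ell\ge78\omega$ at integers. By (2.4), $1/\psi_L''-1/s=-\ell/(1+s\ell)$, which gives both claims. ///

The second fact is the discrete form of a familiar property of log-concave densities.

**Lemma 2.2.** $\psi_X''(t)\le\psi_L''(t)$ for all $t$.

*Proof.* Let $w$ be a log-concave distribution on an interval of integers. It suffices to show that restricting $w$ to $\{k\ge l\}$ does not increase its variance, since the other end can then be cut in the same way.

Let $k,k'$ be independent with law $w$. Given $|k-k'|=d$, their minimum $j$ has weights proportional to $w_jw_{j+d}$. Passing from $d$ to $d+1$ multiplies these by $w_{j+d+1}/w_{j+d}$, which is nonincreasing in $j$. So the conditional probability that $j\ge l$ is nonincreasing in $d$. Conditioning on $j\ge l$ therefore reweights the law of $|k-k'|$ by a nonincreasing function. This cannot increase $\frac12E(k-k')^2$. ///

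Now let $x$ have law $p_{A,\lambda}$ and covariance $S$. Put $J=s^{-1}I-A$, and suppose that for some $\chi$

$$\psi_{X_i}''\le\chi\ \text{ for all } i,\qquad 0<J<\chi^{-1}I. \tag{2.5}$$

Introduce $h=\lambda+Jx+J^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector. The joint density of $(x,h)$ is proportional to

$$\exp\Big(-\tfrac12(h-\lambda)^TJ^{-1}(h-\lambda)+h^Tx-\frac{|x|^2}{2s}\Big).$$

Thus, given $h$, the $x_i$ are independent with laws $\nu_{X_i,h_i}$. The density of $h$ is proportional to $e^{-U}$, where

$$U(h)=\tfrac12(h-\lambda)^TJ^{-1}(h-\lambda)-\sum_i\psi_{X_i}(h_i),\qquad 0<J^{-1}-\chi I\le\nabla^2U\le J^{-1}. \tag{2.6}$$

For such a density,

$$(E\nabla^2U)^{-1}\le\operatorname{Cov}h\le E\big[(\nabla^2U)^{-1}\big].$$

The right side is the Brascamp–Lieb inequality [13]. The left side is the Cramér–Rao inequality, which follows by Cauchy–Schwarz from $E[(h-Eh)\nabla U^T]=I$ and $E[\nabla U\nabla U^T]=E\nabla^2U$.

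Let $V$ be diagonal with $V_{ii}=E\psi''_{X_i}(h_i)$. Since $\operatorname{Cov}h=J+JSJ$, we obtain

$$(J^{-1}-V)^{-1}\le J+JSJ\le(J^{-1}-\chi I)^{-1}.$$

Apply the identity $(J^{-1}-Y)^{-1}=J+J(Y^{-1}-J)^{-1}J$ with $Y=V$ and with $Y=\chi I$. Cancelling and inverting proves

**Lemma 2.3.** Under (2.5), for every $\lambda$,

$$(\chi^{-1}-s^{-1})I\le S^{-1}-A\le V^{-1}-s^{-1}I .$$

**3. The Fine Grid Problem.** The width condition stated in the introduction is

$$X_i\supseteq L_i\cap[\mu_i-R_i,\ \mu_i+R_i],\qquad R_i=21\sqrt{\Sigma_{ii}\log\kappa},\qquad\kappa=\max(200,b/a). \tag{3.1}$$

The width does not grow with $q$. In high dimension the box may therefore carry almost none of the mass of the continuous Gaussian, and the truncation cannot be treated as a small perturbation of the joint distribution. Lemma 2.3 allows it to be estimated one axis at a time.

**Theorem 3.1.** Suppose that $a\ge1/2$ and that (1.1), (2.2) and (3.1) hold. Then (2.1) is feasible, and $p^*=p_{A,\lambda}$ for some $\lambda$ and some $A$ with $\|A-\Sigma^{-1}\|\le0.49/b$. Moreover,

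$$E_{p^*}\exp\big(u^T(x-\mu)\big)\le\exp(25\,u^T\Sigma u)\quad\text{for all }u\in\mathbb R^q. \tag{3.2}$$

*Proof.* Since $200a\le e^{2\pi^2a}/170$, we may increase $b$ if necessary so that $b/a=\kappa\ge200$. Define

$$\frac1s=\frac1a+\frac1{2b},\qquad\rho=\frac{0.49}b,\qquad\frac1\chi=\frac1s-\rho. \tag{3.3}$$

Then $0.49\le s\le\chi\le a$ and $1/s+\rho\le1.005/a$. Also $a-s\le a^2/(2b)$, so

$$80\,b\,e^{-2\pi^2s}\le80\,e^{-2\pi^2a}\,b\,e^{\pi^2a^2/b}.$$

The right side is convex in $b$. Its values at $b=200a$ and at $b=e^{2\pi^2a}/170$ both decrease with $a$, and at $a=1/2$ they are less than $0.43$ and $0.482$. Lemmas 2.1 and 2.2 now give

$$\underline v\le\psi''_{L_i}\le\chi,\qquad\psi''_{X_i}\le\chi,\qquad\text{where }\ \underline v=\Big(\frac1s+\frac{0.482}b\Big)^{-1}\ge\frac{\chi}{1.005}. \tag{3.4}$$

Consider the convex sets of symmetric matrices

$$\mathcal B=\{A:\|A-\Sigma^{-1}\|\le\rho\}\ \subset\ \mathcal A=\Big\{A:\ \frac{0.51}bI\le A\le\Big(\frac1a+\rho\Big)I\Big\}.$$

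For $A\in\mathcal A$ we have

$$\frac{0.01}bI\le J\le\Big(\frac1\chi-\frac{0.02}b\Big)I. \tag{3.5}$$

So Lemma 2.3 applies, and $S^{-1}\ge A-\rho I$ for every $\lambda$. For $A\in\mathcal B$ this yields $S^{-1}\ge\Sigma^{-1}-(0.98/b)I\ge\Sigma^{-1}/50$.

The origin is interior to the convex hull of $\Gamma$. Hence $\log Z(A,\cdot)$ is strictly convex and coercive, and there is a unique $\lambda(A)$ for which $p_{A,\lambda(A)}$ has mean zero. It is continuous in $A$ by the implicit function theorem. Fix $A\in\mathcal B$, take $\lambda=\lambda(A)$, and call the resulting covariance $S(A)$. The Hessian of $\log Z(A,\cdot)$ is everywhere at most $50\Sigma$, so this distribution satisfies the bound (3.2).

Next we bound $V_{ii}$ from below. Put $r=\sqrt{8\chi\log\kappa}$, and call $t$ *central* if $|\psi'_{L_i}(t)|\le R_i-r$. The central values form a compact interval $[t_-,t_+]$, with $\psi'_{L_i}(t_\pm)=\pm(R_i-r)$.

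Let $t$ be central, let $k$ have law $\nu_{L_i,t}$, and put $y=k-Ek$. By (3.4), $P(|y|>u)\le2e^{-u^2/(2\chi)}$. The event $F=\{k\notin X_i\}$ implies $|y|>r$. Therefore $P(F)\le1/2$ and

$$T:=E[y^2;F]\le2(r^2+2\chi)\kappa^{-4}=(16\log\kappa+4)\chi\kappa^{-4}\le\tfrac12\underline v\,\kappa^{-3}.$$

The number $f=E[y;F]$ satisfies $f^2\le P(F)T$. Conditioning on the complement of $F$, we find

$$|\psi'_{X_i}(t)-\psi'_{L_i}(t)|=\frac{|f|}{1-P(F)}\le\sqrt{2T}\le r,$$

$$\psi''_{X_i}(t)\ge(1-P(F))\,\psi''_{X_i}(t)=\psi''_{L_i}(t)-T-\frac{f^2}{1-P(F)}\ge\underline v\,(1-\kappa^{-3}).$$

Use the first estimate at $t_\pm$. Since $\psi'_{X_i}$ is increasing, every noncentral $t$ satisfies

$$|\psi'_{X_i}(t)|\ge R_i-2r\ge15\sqrt{\Sigma_{ii}\log\kappa}.$$

But $\psi'_{X_i}(h_i)=E[x_i\mid h]$. By Jensen's inequality and (3.2), its moment generating function is at most $\exp(25u^2\Sigma_{ii})$. Hence $h_i$ is noncentral with probability at most $2\kappa^{-9/4}$, and

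$$V_{ii}\ge\underline v\,(1-\kappa^{-3})(1-2\kappa^{-9/4})\ge\underline v\Big(1-\frac1{200\kappa}\Big)\ge\Big(\frac1s+\rho\Big)^{-1}.$$

The last step holds because $(1/s+\rho)/(200\kappa)\le1.005/(200b)<0.008/b$.

Both sides of Lemma 2.3 are now controlled, and $\|S(A)^{-1}-A\|\le\rho$ throughout $\mathcal B$. Thus the continuous map

$$A\longmapsto\Sigma^{-1}+A-S(A)^{-1}$$

takes $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $S(A)=\Sigma$. By (2.3) the corresponding distribution is $p^*$. ///

Feasibility alone requires much less of the mesh.

**Proposition 3.2.** If $1/4<a\le b$, there is $R(a,b)$ with the following property. In every dimension, (2.1) is feasible for all data satisfying (2.2), provided each $X_i$ contains the points of $L_i$ within $R(a,b)$ of $\mu_i$.

*Proof.* Choose $N$ so large that $a'=N^2(a-\frac14)\ge\frac12$ and that $a'$ and $b'=N^2b$ satisfy (1.1). Apply Theorem 3.1 to the covariance $N^2(\Sigma-\frac14I)$ on the smallest integer grid allowed by (3.1), and divide by $N$. This gives a centered random vector with covariance $\Sigma-\frac14I$ whose coordinates are bounded in terms of $a$ and $b$.

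Round each coordinate, independently and without bias, to a neighboring point of $L_i$. This adds some $d_i\in[0,\frac14]$ to the $i$th variance and leaves the other covariances unchanged. Finally add independent symmetric variables with values in $\{0,\pm1\}$ and variances $\frac14-d_i$. ///

The number $1/4$ cannot be lowered, because a variable whose mean lies midway between grid points has variance at least $1/4$.

The order $\sqrt{\log\kappa}$ in (3.1) is also necessary, however fine the mesh. By [14] there is $c>0$ such that, for each $q\ge2$, some correlation matrix $C$ and some symmetric $B$ with zero diagonal satisfy

$$\operatorname{tr}BC\ge c\log q\,\max_{x\in[-1,1]^q}x^TBx>0 .$$

Take $\Sigma=a(I+C)$, for which $b=(q+1)a$ is allowed. A centered distribution on $[-R,R]^q$ with this covariance must have $R^2\ge\frac c2\Sigma_{ii}\log q$.

**4. Algorithms.** We keep the hypotheses of Theorem 3.1 and the notation of its proof. The input, including $a$ and $b$, is rational. Since $a\le\Sigma_{ii}\le g^2$, we may replace $b$ by $\max(200a,\min(b,qg^2))$. Thus $b$ is bounded by a polynomial in $q$ and $g$.

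The sum over $\Gamma$ in [1] is replaced by sampling. For $A\in\mathcal A$ and any $\lambda$, (2.6) and (3.5) give

$$\frac1{250b}I\le\nabla^2U\le100b\,I .$$

Dalalyan [15, Corollary 1] shows that if $c_1I\le\nabla^2U\le c_2I$ with $c_1>0$, the Langevin algorithm samples the density proportional to $e^{-U}$ to total variation error $\varepsilon$ with a number of gradient evaluations polynomial in $q$, $c_2/c_1$ and $1/\varepsilon$. It starts from a Gaussian centered at the minimizer of $U$, which is found by gradient descent. Here a gradient requires a matrix product and $q$ sums of at most $g$ terms. Having drawn $h$, we draw each $x_i$ from $\nu_{X_i,h_i}$. This samples $p_{A,\lambda}$ in polynomial time.

The optimal $\lambda$ is easily bounded. Choose $x\in\Gamma$ with $1\le|x_i|\le2$ and $\lambda_ix_i\ge0$ for all $i$. At the optimum,

$$q\log g\ge H(p^*)=\Phi(A,\lambda)\ge\lambda^Tx-\tfrac12x^TAx\ge|\lambda|-5q .$$

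So $\Phi$ attains its minimum on $\mathcal D=\mathcal B\times\{|\lambda|\le q(5+\log g)\}$. Give matrices the Frobenius norm, and let $\Pi$ be the projection onto $\mathcal D$. It clips the eigenvalues of $A-\Sigma^{-1}$ and rescales $\lambda$. The iteration is

$$(A_{k+1},\lambda_{k+1})=\Pi\Big[(A_k,\lambda_k)-\alpha\big(\tfrac12(\Sigma-xx^T),\,x\big)\Big],\qquad x\sim p_{A_k,\lambda_k}, \tag{4.1}$$

started at $(\Sigma^{-1},0)$.

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, a randomized algorithm does the following in time polynomial in $q$, $g$, $1/\varepsilon$ and the input length. With probability at least $1-\varepsilon$, it finds $(A,\lambda)$ with $\mathrm{KL}(p^*\|p_{A,\lambda})\le\varepsilon$ and a number within $\varepsilon$ of $H(p^*)$. It also produces a point whose law is within $\varepsilon$ of $p^*$ in total variation.

*Proof.* The direction in (4.1) is an unbiased estimate of $\nabla\Phi$. Its norm has a polynomial bound $G$, and the diameter of $\mathcal D$ has a polynomial bound $D$. With $\alpha=D/(G\sqrt N)$, the average of $N$ projected stochastic gradient iterates exceeds the minimum of a convex function by at most $DG/\sqrt N$ in expectation [16]. By (2.3) this excess is $\mathrm{KL}(p^*\|p_{A,\lambda})$. Take $N\ge4D^2G^2/\varepsilon^4$ and use Markov's inequality. Drawing each sample with error $\varepsilon/(2N)$ adds at most $\varepsilon/2$ to the probability of failure. This proves the first claim. The sampling claim follows from Pinsker's inequality after $\varepsilon$ is reduced.

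For the entropy it suffices, by (2.3), to evaluate $\Phi$ at the pair just found. At $(a^{-1}I,0)$ the sum $Z$ factors over the axes. The segment between these two pairs has its matrices in $\mathcal A$. Choose a uniform point of the segment, sample $x$ there, and take the inner product of the gradient estimate with the difference of the endpoints. The result is polynomially bounded, and its mean is the difference of the two values of $\Phi$. Averaging polynomially many copies gives the required accuracy.

The continuous operations used are Lipschitz with polynomial constants, so polynomially many bits of precision suffice. ///

**5. The Coarse Grid Problem.** Fix $a\ge1/2$ and $b$ satisfying (1.2). Let $L=\frac12+\mathbb Z$, and let $X$ consist of the $g$ points of $L$ nearest the origin, with $g$ even. Call rational data on the grid $X^q$ *admissible* if they satisfy (2.2) and $|\mu_i|\le1$ for all $i$. We take $g$ large in terms of $a$ and $b$, so that all admissible data satisfy (3.1) and, by Proposition 3.2, are feasible. In this section $c$ and $K$ denote positive constants depending only on $a$, $b$ and $g$.

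We first construct a block of variables with two phases. Choose $s\in(a+0.0011,\ a+0.0015)$ with $e^{1/(8s)}$ rational, and put $v_*=\psi_L''(1/(2s))$. By Lemma 2.1, $0<s-v_*\le80s^2e^{-2\pi^2s}<0.0011$. Therefore

$$v_*>a,\qquad\Big(\frac1{v_*}-\frac1s\Big)^{-1}\le\frac{e^{2\pi^2s}}{78}<\frac{e^{2\pi^2a}}{75}\le b. \tag{5.1}$$

For $0<\beta<1/s$, formula (2.4) gives

$$\frac{t^2}{2\beta}-\psi_L(t)=\Big(\frac1\beta-s\Big)\frac{t^2}2-\log\vartheta(st-\tfrac12)+\text{const}.$$

The function $\vartheta$ attains its maximum exactly at the integers, and $(\log\vartheta)''<0$ there. So the global minimizers of this even function lie in $|t|\le1/(2s)$. For $\beta$ near $1/s$ there are exactly two. They are nondegenerate and tend to $\pm1/(2s)$ as $\beta\uparrow1/s$.

Fix a rational $\beta$ sufficiently near $1/s$. We have $\psi_X\le\psi_L$, and $\psi_X\to\psi_L$ with two derivatives on compact sets as $g\to\infty$. It follows that for all large even $g$ the function

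$$W(t)=\frac{t^2}{2\beta}-\psi_X(t)$$

has exactly two global minimizers $\pm t_0$, with $W''(t_0)>0$ and $0<t_0/\beta<1$. By (5.1) we can also ensure

$$a<v_0<b_0<b,\qquad\text{where }\ v_0=\psi_X''(t_0),\quad b_0=(1/v_0-\beta)^{-1}. \tag{5.2}$$

For odd $m$, put $\beta_m=8m\log(1+\beta/(8m))$. Writing $\bar x$ for the average of the coordinates of $x\in X^m$, define

$$P_m(x)\propto\exp\Big(-\frac{|x|^2}{2s}+\frac{m\beta_m\bar x^2}2\Big).$$

This distribution is even, and $\bar x$ never vanishes. Let $P_m^+$ be $P_m$ conditioned on $\bar x>0$. Under $P^+_m$, let $S_m$ be the covariance matrix, let $\tau=E\bar x$, and let $\phi=\sqrt m(\bar x-\tau)$.

Our choices of $s$ and $\beta_m$ make all the weights rational, with polynomially many bits. A recursion over the at most $gm$ values of each partial sum of the coordinates computes $\tau$ and $S_m$ exactly, and $H(P_m^+)$ to any inverse polynomial accuracy, in time polynomial in $m$.

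**Lemma 5.1.** As $m\to\infty$, we have $\tau\to t_0/\beta$, and the eigenvalues of $S_m$ tend to $v_0$ and $b_0$. Moreover $Ee^{c\phi^2}\le2$, uniformly in $m$.

*Proof.* Draw $x$ from $P_m$ and put $t=\beta_m\bar x+\sqrt{\beta_m/m}\,\zeta$, with $\zeta$ an independent standard normal variable. As in Section 2, given $t$ the coordinates are independent with law $\nu_{X,t}$. The density of $t$ is proportional to $\exp(-mW(t)-c_mt^2)$, where $0<c_m\to1/32$.

Since $W(t)-W(t_0)\ge c(|t|-t_0)^2$, Laplace's method shows that $\sqrt m(|t|-t_0)$ has Gaussian tail bounds uniform in $m$. It converges in law to a centered normal variable of variance $1/W''(t_0)$. By the definition of $t$, and because $\beta_m-\beta=O(1/m)$, the variable $\sqrt m(|\bar x|-t_0/\beta)$ also has uniform Gaussian tail bounds. This proves the statements about $\tau$ and $\phi$.

By permutation symmetry $S_m$ has the eigenvalue $E\phi^2$ on constant vectors and a single eigenvalue on their orthogonal complement. The latter is $\frac12E(x_1-x_2)^2=E\psi_X''(t)$, which tends to $v_0$. For the former, write

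$$t\operatorname{sign}\bar x=\beta_m|\bar x|+\sqrt{\beta_m/m}\,\zeta',$$

where $\zeta'$ is standard normal and independent of $x$. The left side equals $|t|$ with probability tending to one. The tail bounds allow us to pass to the limit in the variances, and so

$$\beta^2\lim E\phi^2+\beta=\frac1{W''(t_0)}=\frac1{1/\beta-v_0}=\beta^2b_0+\beta.\quad ///$$

Now take $n\le m$ blocks, so that $q=nm$. The $j$th block of a grid point can be written uniquely as

$$x^j=(1-2z_j)\,\xi^j,\qquad z_j\in\{0,1\},\qquad\bar\xi^j>0 .$$

Let $C$ be a symmetric $n\times n$ matrix with nonnegative rational entries and $\|C\|\le1$. For a rational constant $0<\eta\le1$, let $M=\eta C/m$, and let $d$ be the vector of diagonal entries of $M$. Define the data

$$\mu=\tau(\mathbf 1-2d)\otimes\mathbf 1,\qquad\Sigma=I\otimes S_m+4\tau^2(M-dd^T)\otimes\mathbf 1\mathbf 1^T. \tag{5.3}$$

The last term has norm at most $8\tau^2\eta$. By (5.2) and Lemma 5.1, we can fix $\eta$ so that these data are admissible for all large $m$, whatever $n\le m$ and $C$ may be.

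Call $M$ *realizable* if $M=Ezz^T$ for some random $z\in\{0,1\}^n$. In that case (5.3) gives the moments obtained by drawing $z$ and the $\xi^j$ independently, each $\xi^j$ from $P_m^+$. Hence

$$H(p^*)\ge nH(P_m^+)\quad\text{if $M$ is realizable.} \tag{5.4}$$

The next lemma is a converse. It says that a feasible distribution can have this much entropy only if its own vector $z$ nearly realizes $M$.

**Lemma 5.2.** Let $m$ be large, and let $p$ have the moments (5.3). Let $\Delta(z)$ be the relative entropy of the conditional law of $(\xi^j)_j$ given $z$ with respect to $(P_m^+)^{\otimes n}$, and put $\Delta=E_p\Delta(z)$. Then

$$H(p)=nH(P_m^+)+H(z)-\Delta,\qquad H(z)\le\frac{Kn\log m}m, \tag{5.5}$$

and for all $j,k$,

$$|m\,E_pz_jz_k-\eta C_{jk}|\le K(\sqrt\Delta+\Delta). \tag{5.6}$$

*Proof.* The chain rule gives $H(p)=H(z)-\Delta-\sum_jE_p\log P_m^+(\xi^j)$. Now $\log P^+_m(\xi^j)$ is a constant plus a quadratic form in $x^j$. By (5.3) the second moment matrix of $x^j$ is $S_m+\tau^2\mathbf 1\mathbf 1^T$, the same as under $P_m^+$. This proves the identity.

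The average $\bar x^j$ has mean at least $\tau/2$ and variance at most $b/m$. Chebyshev's inequality gives $p(z_j=1)\le K/m$. The bound on $H(z)$ follows by subadditivity.

For (5.6), put $\sigma_j=1-2z_j$ and $\phi_j=\sqrt m(\bar\xi^j-\tau)$. Then

$$y_j:=\sqrt m(\tau-\bar x^j)=2\tau\sqrt m\,z_j-\sigma_j\phi_j .$$

The data prescribe $E_py_jy_k=4\tau^2\eta C_{jk}+\delta_{jk}E\phi^2$. Expanding the left side, we obtain

$$4\tau^2(mE_pz_jz_k-\eta C_{jk})=2\tau\sqrt m\,E_p[z_j\sigma_k\phi_k+z_k\sigma_j\phi_j]-E_p\big[\sigma_j\sigma_k(\phi_j\phi_k-\delta_{jk}E\phi^2)\big]. \tag{5.7}$$

Let $E_0$ denote expectation under $(P_m^+)^{\otimes n}$. For any function $f$ of $(\xi^j)_j$ and any real $u$, the Gibbs variational inequality states that

$$uE_p[f\mid z]\le\Delta(z)+\log E_0e^{uf}.$$

By Lemma 5.1 the last term is at most $Ku^2$ for all $u$ when $f=\phi_k$, and for $|u|\le c$ when $f=\phi_j\phi_k-\delta_{jk}E\phi^2$. Optimizing in $u$ bounds $|E_p[f\mid z]|$ by $K\sqrt{\Delta(z)}$ in the first case and by $K(\sqrt{\Delta(z)}+\Delta(z))$ in the second.

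By Cauchy–Schwarz and $p(z_j=1)\le K/m$, the first term on the right of (5.7) is at most $K\sqrt\Delta$ in absolute value. The second is at most $K(\sqrt\Delta+\Delta)$. ///

A single block already shows that no bound like (3.2) survives in the range (1.2).

**Theorem 5.3.** Let $a\ge1/2$ and $b$ satisfy (1.2), and let $g$ be even and sufficiently large. For every large odd $q$ there are admissible data, invariant under permutations of the coordinates, with the following property. Under $p^*$, the average $\bar x$ lies at least $c\sqrt q$ standard deviations from its mean with probability at least $c/q$.

*Proof.* Take $n=1$, $C=1$ and $m=q$. Then $M$ is realizable, so (5.4) and (5.5) give $\Delta\le H(z)\to0$. By (5.6), $q\,p^*(\bar x<0)\to\eta$. The mean of $\bar x$ tends to $t_0/\beta>0$, and its variance is at most $b/q$. ///

With several blocks, these rare events can be made to carry the solution of a combinatorial problem.

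**Theorem 5.4.** Fix $a\ge1/2$ and $b$ satisfying (1.2), a sufficiently large even $g$, and $\varepsilon>0$. Unless NP = RP, no randomized polynomial time algorithm does either of the following for all admissible data in all dimensions:

(i) produce a point whose law is within $1/2$ of $p^*$ in total variation;

(ii) estimate $H(p^*)$ to within $q^{1-\varepsilon}$ with probability at least $2/3$.

*Proof.* We reduce from the NP-complete problem of coloring a graph with three colors [17]. Let the graph have $l$ vertices, with $l$ large. Use $n=3l+1$ indices, namely $0$ and the pairs (vertex, color). Two distinct pairs *conflict* if they have the same vertex, or if they have adjacent vertices and the same color. For $z\in\{0,1\}^n$ define

$$Q(z)=l\,z_0^2-\sum_{j\ne0}z_0z_j+2\sum_{\{j,k\}\text{ in conflict}}z_jz_k .$$

If $z_0=0$, then $Q\ge0$. If $z_0=1$, and $z$ gives $k_v$ colors to vertex $v$, then $Q$ equals $\sum_v(k_v-1)^2$ plus twice the number of conflicts along edges. So $Q$ is always a nonnegative integer. The event $\mathcal E=\{z_0=1,\ Q=0\}$ exhibits a proper coloring. The absolute values of the coefficients of $Q$ sum to at most $n^2$.

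Define a symmetric matrix $B$ by $B_{00}=3$, and by $B_{0j}=1$ and $B_{jj}=n$ for $j\ne0$. For distinct nonzero $j,k$, let $B_{jk}$ be $0$ if they conflict and $1$ otherwise. Substituting $B_{jk}$ for $z_jz_k$ in $Q$ gives zero. The row sums of $B$ are at most $2n$, so we may form the data (5.3) with

$$C=\frac B{2n},\qquad m=2n^9+1 .$$

This takes polynomial time. For any feasible $p$, (5.5) gives $H(z)\le\frac12n^{-7}$, and (5.6) gives

$$m\,p(\mathcal E)\ge mE_pz_0-mE_pQ\ge\frac{3\eta}{2n}-Kn^2(\sqrt\Delta+\Delta).$$

For large $n$ we conclude that

$$\Delta\le n^{-7}\quad\text{implies}\quad p(\mathcal E)\ge\frac\eta{nm}. \tag{5.8}$$

Suppose the graph has a proper coloring. Its three cyclic recolorings give three vectors with $z_0=1$, and each nonzero index belongs to exactly one of them. Add to this list the indicator of every nonconflicting pair of nonzero indices that is not contained in one of the three. Then add indicators of single indices until each nonzero index occurs $n$ times.

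The list has at most $\operatorname{tr}B\le n^2$ members, and the sum of $zz^T$ over it is $B$. Give each member probability $\eta/(2nm)$, and give the remaining probability to the zero vector. This realizes $M$. By (5.4) and (5.5), $p^*$ has $\Delta\le H(z)\le n^{-7}$. Therefore

$$H(p^*)\ge nH(P_m^+),\qquad p^*(\mathcal E)\ge\frac\eta{nm}.$$

Suppose the graph has no proper coloring. Then $\mathcal E$ is empty, and (5.8) forces $\Delta>n^{-7}$. By (5.5),

$$H(p^*)\le nH(P_m^+)-\tfrac12n^{-7}.$$

Finally take $N=n^r$ uncorrelated copies of the data, where $r$ is a fixed integer with $r\ge\max(11,17/\varepsilon)$. The new data are admissible, and $q\le3n^{r+10}$. By subadditivity of entropy, the new solution is the product of $N$ copies of $p^*$.

If the graph is colorable, a sample exhibits a coloring with probability tending to one, since $N\eta/(nm)\to\infty$. An algorithm as in (i) would then find a coloring, which can be checked, with probability at least $1/3$. This gives NP = RP.

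The entropy bounds in the two cases differ by $\frac12n^{r-7}$, which exceeds $4q^{1-\varepsilon}$ for large $n$. An algorithm as in (ii) would distinguish them. This gives NP $\subseteq$ BPP, and hence again NP = RP. ///

**6. Examples.** The table gives the conclusions of Theorems 4.1 and 5.4 for three values of $b$, on sufficiently wide grids. The eigenvalue bounds are in units of the squared mesh.

| $b$ | intractable unless NP = RP | polynomial time |
|---|---|---|
| $10^3$ | $0.5\le a\le0.568$ | $a\ge0.611$ |
| $10^6$ | $0.5\le a\le0.918$ | $a\ge0.961$ |
| $10^9$ | $0.5\le a\le1.268$ | $a\ge1.311$ |

Table 6.1. Location of the threshold

The results also give a rule for choosing the grid. Suppose the correlation matrix of the parameters has least eigenvalue $\gamma>0$ and condition number at most $\kappa$, where $\kappa\ge200$. Put $a=\frac1{10}\log\kappa$ and $b=\kappa a$. Then $a\ge1/2$ and (1.1) holds. On each axis take the mesh to be $\sqrt{\gamma/a}$ standard deviations, so that (2.2) holds. Condition (3.1) is met with

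$$g\le14\,\gamma^{-1/2}\log\kappa$$

points per axis, whatever the number of parameters.

In the digoxin example of [1], ten points spread over the tabulated ranges give variances between about $0.29$ and $3.8$ in mesh units. With thirteen points they lie between about $0.52$ and $6.8$, so that (1.1) holds for uncorrelated parameters. Those ranges are much narrower than (3.1) requires, however, and Theorem 3.1 does not apply to that grid as it stands. The constant 21 has not been optimized.

**7. Concluding Remarks.** For $a\ge1/2$ and sufficiently wide uniform grids, maximum entropy matching of means and covariances changes character at $2\pi^2a=\log b+O(1)$, with the additive term between $\log75$ and $\log170$. On the fine side the curse of dimensionality in [1] can be removed, and the discrete prior has Gaussian tail bounds. On the coarse side the moments can still be matched. But in high dimension the entropy maximizer can put weight on remote parameter values, and finding those values is NP-hard.

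We have not determined what happens between the two constants, and the case $a<1/2$ is treated only for feasibility. The running time in Theorem 4.1 is a polynomial of high degree, and no claim is made about its performance on small problems.

**References**

[1] M. Milman, F. Jiang, R. Jelliffe and X. Wang, Moment matching/maximum entropy optimization, manuscript.

[2] D. Agostini and C. Améndola, Discrete Gaussian distributions via theta functions, SIAM J. Appl. Algebra Geom., 3, (2019), pp. 1–30.

[3] D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures, SIAM J. Comput., 37, (2007), pp. 267–302.

[4] C. Gentry, C. Peikert and V. Vaikuntanathan, Trapdoors for hard lattices and new cryptographic constructions, Proc. ACM Symposium on Theory of Computing, (2008).

[5] A. Barvinok, Computing the theta function, arXiv:2208.05405, (2022).

[6] R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal., 276, (2019), pp. 2582–2588.

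[7] M. Singh and N. K. Vishnoi, Entropy, optimization and counting, Proc. ACM Symposium on Theory of Computing, (2014).

[8] D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability, Proc. Conference on Learning Theory, (2019).

[9] I. Pitowsky, Correlation polytopes: their geometry and complexity, Math. Programming, 50, (1991), pp. 395–414.

[10] A. Montanari, Computational implications of reducing data to sufficient statistics, Electron. J. Statist., 9, (2015), pp. 2370–2390.

[11] G. Bresler, D. Gamarnik and D. Shah, Hardness of parameter estimation in graphical models, Advances in Neural Information Processing Systems, 27, (2014).

[12] A. Galanis, A. Kalavasis and A. V. Kandiros, On sampling from Ising models with spectral constraints, arXiv:2407.07645, (2024).

[13] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal., 22, (1976), pp. 366–389.

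[14] N. Alon, K. Makarychev, Y. Makarychev and A. Naor, Quadratic forms on graphs, Invent. Math., 163, (2006), pp. 499–522.

[15] A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. Roy. Statist. Soc. B, 79, (2017), pp. 651–676.

[16] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim., 19, (2009), pp. 1574–1609.

[17] M. R. Garey and D. S. Johnson, "Computers and Intractability", W. H. Freeman, San Francisco, (1979).
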